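# Admissible kernels for RKHS embedding: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract** A kernel is admissible for a location-scale family if the RKHS distance between two members of equal scale decreases when their locations approach each other and when their scale grows. The main theorem of Chen, Hotz and Zhang (2021) derives both properties from radial monotonicity and gives a converse. We prove the location assertion from one product identity, and the converse, under fewer hypotheses, from one limit. We show that the scale assertion is false, so the theorem cannot be proved as printed. We repair it by a condition on the characteristic function and show that this condition is sharp. The applications to Gaussian distributions survive and receive short proofs.

**Keywords** Reproducing kernels · RKHS embedding · Location-scale families · Radially decreasing functions · Characteristic functions

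## 1 Introduction

Many statistical procedures rest on a distance between probability measures. A convenient one comes from a bounded measurable reproducing kernel $K$ and its reproducing kernel Hilbert space (RKHS) $\mathcal H_K$ (Gretton et al. 2007; Sriperumbudur et al. 2010):

$$\gamma_K(\mathbb P_1,\mathbb P_2)=\sup_{\|g\|_{\mathcal H_K}\le1}\left|\int g\,\mathrm d\mathbb P_1-\int g\,\mathrm d\mathbb P_2\right|.$$

All kernels in this paper have the form

$$K(x,y)=\psi(x-y),\qquad \psi(x)=\int_{\mathbb R^d}\cos(x\cdot t)\,\mathrm d\rho(t),\tag{1}$$

where $\rho$ is a finite, positive, symmetric Borel measure whose support is $\mathbb R^d$. These are the continuous translation-invariant kernels for which $\gamma_K$ is a metric (Sriperumbudur et al. 2010).

Chen et al. (2021) asked when this metric respects location and scale. Let $X,X'$ be independent with law $\mathbb Q$ on $\mathbb R^d$, and let $\mathbb P_{\mu,\sigma}$ be the law of $\mu+\sigma X$, $\sigma>0$. Put

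$$Z:=X-X',\qquad D(h,\sigma):=\tfrac12\gamma_K^2(\mathbb P_{\mu+h,\sigma},\mathbb P_{\mu,\sigma}).$$

By translation invariance, $D$ does not depend on $\mu$.

**Definition 1.1** (Chen et al. 2021) The kernel $K$ is **$\mathbb Q$-admissible** if

**(A1)** $D(h,\sigma)<D(h',\sigma)$ whenever $\|h\|<\|h'\|$;

**(A2)** $D(h,\sigma)>D(h,\sigma')$ whenever $\sigma<\sigma'$ and $h\ne0$.

Call a function *(strictly) radially decreasing* if it is a nonincreasing (strictly decreasing) function of the Euclidean norm. A density may be infinite at the origin. The main theorem of that paper uses the hypothesis

**(H)** $Z$ has a density $f$, both $\psi$ and $f$ are radially decreasing, and at least one is strictly so.

**Statement 1.2** (Chen et al. 2021, Theorem 2.4) *Hypothesis (H) implies (A1) and (A2). Conversely, if $Z$ has a radially decreasing density, $\psi$ is radial and $K$ is $\mathbb Q$-admissible, then $\psi$ is radially decreasing.*

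**We do not prove Statement 1.2 in full, because (H) does not imply (A2).** Example 2.2 is a counterexample with a uniform distribution and a smooth kernel. We prove the other two assertions at full strength. We also determine exactly for which $\mathbb Q$ the failed implication holds for all kernels. We know of no earlier correction.

Behind (A1) is the classical fact that convolution preserves radial monotonicity, due to Wintner (1938) on the line and contained in Anderson's theorem (1955) in higher dimensions. For short proofs on the line, see Purkayastha (1998) and the mixture argument in Mattner (2006, Lemma 3.3). Chen et al. obtain the strict version by splitting an integral over two half-spaces and reflecting one of them.

Our identity (3) is a symmetrized form of their equation (11), in the spirit of the usual proof of Chebyshev's integral inequality. It is checked by multiplying out two brackets. It needs no splitting of the domain, level sets or derivatives, and it covers both cases of strictness at once. For the converse we keep their idea of letting $\sigma\to0$, but apply it directly to $D$.

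Section 2 contains the counterexample, the corrected theorem and its consequences. Section 3 treats non-radial Gaussian distributions. The Appendix shows that the failure of (A2) is not a matter of normalization.

## 2 Admissible kernels

Throughout, $N$ is a standard Gaussian vector in $\mathbb R^d$, and

$$q(t):=\mathbb E\cos(t\cdot Z)=\big|\mathbb Ee^{it\cdot X}\big|^2 .$$

We begin by specializing the standard expressions for $\gamma_K$.

**Lemma 2.1** *For every $\mathbb Q$,*

$$D(h,\sigma)=\mathbb E\psi(\sigma Z)-\mathbb E\psi(\sigma Z+h)=\int_{\mathbb R^d}\big(1-\cos(h\cdot t)\big)\,q(\sigma t)\,\mathrm d\rho(t).\tag{2}$$

*Proof* For bounded measurable $K$ one has $\gamma_K^2(\mathbb P_1,\mathbb P_2)=\iint K\,\mathrm d(\mathbb P_1-\mathbb P_2)\,\mathrm d(\mathbb P_1-\mathbb P_2)$ (Sriperumbudur et al. 2010, Sect. 2). Expanding gives the first equality. The second follows from (1) and the symmetry of $Z$. □

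Hypothesis (H) allows $q$ to oscillate, and a radially decreasing kernel can detect the oscillation.

**Example 2.2** Let $d=1$ and let $\mathbb Q$ be uniform on $[-1,1]$. Then $f(x)=\frac14(2-|x|)_+$ and $q(t)=(\sin t/t)^2$. Take $\varepsilon=1/100$ and

$$\psi(x)=(2\varepsilon^{-2}+\cos x)\,e^{-\varepsilon^2x^2/2}.$$

This has the form (1), with the mixture of normal laws

$$\rho=2\varepsilon^{-2}\mathcal N(0,\varepsilon^2)+\tfrac12\mathcal N(1,\varepsilon^2)+\tfrac12\mathcal N(-1,\varepsilon^2).$$

For $x>0$ we have $\psi'(x)=-(2x+\sin x+\varepsilon^2x\cos x)e^{-\varepsilon^2x^2/2}<0$, so (H) holds.

Put $w(t)=(1-\cos\pi t)\big(q(3\pi t/2)-q(\pi t)\big)$. By (2),

$$D(\pi,3\pi/2)-D(\pi,\pi)=2\varepsilon^{-2}\,\mathbb Ew(\varepsilon N)+\mathbb Ew(1+\varepsilon N).$$

Since $\mathbb EZ^2=2/3$, we have $1-t^2/3\le q(t)\le1$, and hence $w(t)\ge-\frac38\pi^4t^4$. The first term on the right is therefore at least $-\frac94\pi^4\varepsilon^2$.

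For the second term, write

$$w(t)=\mathbb E\big[(1-\cos\pi t)\big(\cos(3\pi tZ/2)-\cos(\pi tZ)\big)\big].$$

As $|Z|\le2$, the expression in square brackets is a combination of cosines of frequency at most $4\pi$, with coefficients of total absolute value at most $4$. Thus $|w''|\le64\pi^2$, and Taylor's formula gives $\mathbb Ew(1+\varepsilon N)\ge w(1)-32\pi^2\varepsilon^2$. Finally $w(1)=8/(9\pi^2)$, so

$$D(\pi,3\pi/2)-D(\pi,\pi)\ge\frac8{9\pi^2}-\Big(\frac94\pi^4+32\pi^2\Big)10^{-4}>0.09-0.054>0 .$$

The distance is larger at the larger scale. Hence (A2) fails and Statement 1.2 is false.

The location assertion rests on the following lemma.

**Lemma 2.3** *Let $u$ be bounded and not almost everywhere constant, and let $v$ be a probability density. If both are radially decreasing, and one is strictly so, then $u*v$ is strictly radially decreasing.*

*Proof* The function $F=u*v$ is radial. Let $e$ be a unit vector and $0<a\le b$. Multiplying out gives

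$$2F\big((b-a)e\big)-2F\big((b+a)e\big)=\int_{\mathbb R^d}\big[u(x-ae)-u(x+ae)\big]\big[v(x-be)-v(x+be)\big]\,\mathrm dx.\tag{3}$$

Both brackets are nonnegative where $x\cdot e>0$ and nonpositive where $x\cdot e<0$. One of them vanishes only where $x\cdot e=0$. The other is not zero almost everywhere, since a radially decreasing function that is a.e. periodic equals its limit at infinity a.e. So the integral is positive. Any two distinct radii can be written as $b-a$ and $b+a$. □

We can now prove the corrected theorem.

**Theorem 2.4** *Let $K$ be given by (1).*

(i) *If (H) holds, then (A1) holds, and $D(h,\sigma)\to0$ as $\sigma\to\infty$.*

(ii) *If $\mathbb Q$ is not a point mass and $q$ is nonincreasing along every ray from the origin, then (A2) holds.*

(iii) *Conversely, if (A1) holds for some $\mathbb Q$, then $\psi$ is radially decreasing.*

*In particular, $K$ is $\mathbb Q$-admissible if (H) holds and $q$ is radially decreasing.*

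*Proof* (i) Let $f_\sigma$ be the density of $\sigma Z$. By (2), $D(h,\sigma)=(\psi*f_\sigma)(0)-(\psi*f_\sigma)(h)$. As $\psi$ is bounded, continuous and nonconstant, Lemma 2.3 gives (A1). The limit follows from the integral in (2) by the Riemann–Lebesgue lemma and dominated convergence.

(ii) Let $h\neq0$ and $\sigma<\sigma'$. By (2), $D(h,\sigma)-D(h,\sigma')$ is the $\rho$-integral of the continuous nonnegative function $(1-\cos(h\cdot t))(q(\sigma t)-q(\sigma't))$. Suppose it is zero. Since $\rho$ has full support, $q(\sigma t)=q(\sigma't)$ on a dense set, hence everywhere. Then $q(t)=q((\sigma/\sigma')^nt)\to1$ for all $t$. So $Z=0$ almost surely and $\mathbb Q$ is a point mass, a contradiction.

(iii) By (2), $D(h,\sigma)\to\psi(0)-\psi(h)$ as $\sigma\to0$. Hence $\psi(h)\ge\psi(h')$ whenever $\|h\|<\|h'\|$, and by continuity whenever $\|h\|\le\|h'\|$. □

Part (iii) requires neither a density for $Z$ nor radiality of $\psi$.

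The error behind Statement 1.2 lies in Lemma 2.2 of Chen et al. (2021). That lemma reduces (A2) to monotonicity in $\sigma$ of $\mathcal G_\sigma(x)=\mathbb E\psi(\sigma(x+Z))$. Under (H) this function does decrease in $\sigma$, since the integrand does. But $D(h,\sigma)=\mathcal G_\sigma(0)-\mathcal G_\sigma(h/\sigma)$ is a difference, and need not inherit the monotonicity.

The next result shows that the added condition on $q$ cannot be replaced by a weaker condition on $\mathbb Q$.

**Proposition 2.5** *Let $Z$ have a radially decreasing density. Then all kernels (1) with $\psi$ strictly radially decreasing are $\mathbb Q$-admissible if and only if $q$ is radially decreasing.*

*Proof* Sufficiency is Theorem 2.4. For necessity, let $U$ be uniform on the unit sphere and independent of $N$. Put $\Omega(r)=\mathbb E\cos(rU_1)$, so that $|\Omega(r)|\le1$ and $|\Omega'(r)|\le r$ for $r\ge0$. For $0<\varepsilon<1$, the measure $\rho=2\varepsilon^{-2}\operatorname{Law}(\varepsilon N)+\operatorname{Law}(U+\varepsilon N)$ gives

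$$\psi(x)=\big(2\varepsilon^{-2}+\Omega(r)\big)e^{-\varepsilon^2r^2/2},\qquad r=\|x\|.$$

Its radial derivative is $-(2r-\Omega'(r)+\varepsilon^2r\Omega(r))e^{-\varepsilon^2r^2/2}$, which is negative for $r>0$. So for a unit vector $e$ the function

$$D(e,\sigma)=\mathbb E\Big[\frac{2(1-\cos(\varepsilon e\cdot N))}{\varepsilon^2}\,q(\sigma\varepsilon N)\Big]+\mathbb E\Big[\big(1-\cos(e\cdot(U+\varepsilon N))\big)\,q\big(\sigma(U+\varepsilon N)\big)\Big]$$

decreases in $\sigma$ by assumption. The integrands are dominated by $(e\cdot N)^2$ and $2$, and $q$ is radial. Letting $\varepsilon\to0$, we find that $1+(1-\Omega(1))\,q(\sigma e)$ is nonincreasing in $\sigma$. Since $\Omega(1)<1$, the claim follows. □

Consequently Statement 1.2 fails in every dimension, even when both $\psi$ and $f$ are strictly radially decreasing. Take $X=V+N$, with $V$ uniform on the unit ball and independent of $N$. Two applications of Lemma 2.3 show that $f$ is strictly radially decreasing. But $q(t)$ is a positive multiple of $\|t\|^{-d}J_{d/2}(\|t\|)^2e^{-\|t\|^2}$. This is not monotone, because the Bessel function $J_{d/2}$ has isolated positive zeros (Watson 1944).

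One may instead restrict the kernel. Chen et al. apply Statement 1.2 to the radial kernels that are positive definite in all dimensions, which are the Gaussian mixtures below (Schoenberg 1938). For these, no condition on $q$ is needed.

**Proposition 2.6** *Let $\psi(x)=\int_{[0,\infty)}e^{-s\|x\|^2}\,\mathrm d\eta(s)$, where $\eta$ is a finite positive measure not concentrated at $0$. If $Z$ has a radially decreasing density $f$, then $K$ is $\mathbb Q$-admissible.*

*Proof* Theorem 2.4(i) gives (A1). The formula $f=\int_0^\infty1_{\{f>\lambda\}}\,\mathrm d\lambda$ expresses the law of $Z$ as a mixture of uniform laws on centered balls. Fix $s>0$ and $h\ne0$. By (2), it suffices to show that the average $A(r)$ of $e^{-s\|x\|^2}-e^{-s\|x+h\|^2}$ over $\|x\|\le r$ is strictly decreasing in $r$.

The average of the same function over the sphere $\|x\|=r$ is

$$m(r)=e^{-sr^2}\big(1-e^{-s\|h\|^2}\,\mathbb E\cosh(2sr\,h\cdot U)\big),$$

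with $U$ as above, and $A'(r)=\frac dr(m(r)-A(r))$. If $m(r)\le0$, then $m(r)<A(r)$, because $A(r)>0$ by Lemma 2.3. If $m(r)>0$, both factors of $m$ are positive and strictly decreasing on $[0,r]$, so again $m(r)<A(r)$. □

We also recover Theorem 2.5 of Chen et al. (2021), together with its converse. Their Gaussian family is the case $T=1$ below. Their generalized Gaussian family with mixing measure $\omega$ is the case where the law of $T$ is proportional to $\tau^{d/2}\,\mathrm d\omega(\tau)$.

**Theorem 2.7** *Let $\mathbb Q$ be the law of $\sqrt T N$, where $T>0$ is independent of $N$. A kernel (1) is $\mathbb Q$-admissible if and only if $\psi$ is radially decreasing.*

*Proof* Let $S$ be the sum of two independent copies of $T$. Both

$$f(x)=\mathbb E\big[(2\pi S)^{-d/2}e^{-\|x\|^2/(2S)}\big]\quad\text{and}\quad q(t)=\mathbb Ee^{-S\|t\|^2/2}$$

are strictly radially decreasing. Apply Theorem 2.4. □

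## 3 Non-radial Gaussian distributions

Let $\mathbb P_{\mu,\Sigma}$ be the Gaussian law with mean $\mu$ and positive definite covariance $\Sigma$, and let $K(x,y)=e^{-\|x-y\|^2/(2\tau^2)}$. Theorem 3.6 of Chen et al. (2021) concerns this setting, and calls a function *monotonic* if its level sets are connected. Its proof uses invariance of domain and a polar parametrization of the level sets. We retain the idea of viewing a level set as a graph, but need only the intermediate value theorem.

Since $K$ is rotation invariant, we may fix coordinates in which $\Sigma^{-1}=\operatorname{diag}(\alpha_1,\dots,\alpha_d)$. Write $\Gamma(h,\alpha)=\frac12\gamma_K^2(\mathbb P_{\mu+h,\Sigma},\mathbb P_{\mu,\Sigma})$.

**Theorem 3.1** (i) *For fixed $\alpha$, the function $\Gamma$ tends to $0$ as $h\to0$ and is strictly increasing along rays from $h=0$. For $d\ge2$ its level sets in $h$ are connected.*

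(ii) *For fixed $h$, the function $\Gamma$ tends to $0$ as $\det\Sigma\to\infty$, and its level sets in $\alpha\in(0,\infty)^d$ are connected. If $h\ne0$, it is strictly increasing in each $\alpha_i$.*

For $d=1$ the nonempty level sets in (i) are $\{h,-h\}$, so monotonicity must there be understood in terms of $|h|$.

*Proof* Apply (2) with $\sigma=1$, $q(t)=\exp(-\sum_it_i^2/\alpha_i)$ and $\rho=\operatorname{Law}(N/\tau)$. The Gaussian integral gives

$$\Gamma(h,\alpha)=\prod_{i=1}^d\Big(1+\frac2{\alpha_i\tau^2}\Big)^{-1/2}\cdot\Big(1-\exp\Big(-\sum_{i=1}^d\frac{h_i^2}{2\tau^2+4/\alpha_i}\Big)\Big).\tag{4}$$

This proves (i), since the nonempty level sets in $h$ are ellipsoids or $\{0\}$. It also gives the monotonicity in each $\alpha_i$ and the bound $\Gamma\le(\tau^2/2)^{d/2}(\det\Sigma)^{-1/2}$.

It remains to prove connectedness in (ii), which is trivial for $h=0$. For $h\neq0$, formula (4) shows that $\Gamma(h,\lambda\alpha)$ increases continuously and strictly from $0$ to $L=1-e^{-\|h\|^2/(2\tau^2)}$ as $\lambda$ runs over $(0,\infty)$. So only the levels $c\in(0,L)$ occur, and $\Gamma(h,\lambda\alpha)=c$ has a unique solution $\lambda(\alpha)$.

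For $l>0$, the conditions $\lambda(\alpha)<l$ and $\lambda(\alpha)>l$ are equivalent to the open conditions $\Gamma(h,l\alpha)>c$ and $\Gamma(h,l\alpha)<c$. Hence $\lambda(\alpha)$ is continuous. The level set is the image of $(0,\infty)^d$ under $\alpha\mapsto\lambda(\alpha)\alpha$, and is therefore connected. □

## 4 Conclusion

The two admissibility requirements have different sources. Monotonicity in location follows from radial monotonicity of $\psi$ and $f$, through the identity (3). Monotonicity in scale does not follow from these hypotheses. It holds for all strictly radially decreasing kernels exactly when the Fourier transform $q$ of $f$ is radially decreasing as well. No extra assumption is needed when either the distribution or the kernel is a scale mixture of Gaussians.

## Appendix

The computation in Lemma 2.2 of Chen et al. (2021) carries a factor $\sigma^{-2d}$, which is absent from (2) and from their own Gaussian formula (15). We show that Statement 1.2 remains false if $D$ is replaced by $\sigma^{-k}D$, for any real $k$.

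Let $d=1$, let $\mathbb Q$ be uniform on $[0,1]$, and for $C>0$ take the strictly radially decreasing function

$$\psi(x)=Ce^{-\sqrt{|x|}}+\sqrt{(1-x^2)_+}.$$

Then $\psi(x)=\int\cos(xt)\big(Cp(t)+J_1(t)/(2t)\big)\,\mathrm dt$, where $p$ is the symmetric stable density of index $1/2$. The density $p$ is continuous and positive, and $|t|^{3/2}p(t)$ has a positive limit at infinity (Blumenthal and Getoor 1960). The function $J_1(t)/t$ is bounded and $O(|t|^{-3/2})$ (Watson 1944). So for large $C$ the spectral density is positive everywhere, and (1) and (H) hold.

The density of $\sigma Z$ is $\sigma^{-2}(\sigma-|x|)_+$. Hence the even function $F(h)=\mathbb E\psi(\sigma Z+h)$ has the continuous second derivative

$$F''(h)=\sigma^{-2}\big(\psi(h+\sigma)+\psi(h-\sigma)-2\psi(h)\big).$$

By (2),

$$\lim_{h\to0}\frac{\sigma^{-k}D(h,\sigma)}{h^2}=\frac{\psi(0)-\psi(\sigma)}{\sigma^{k+2}}.$$

As $\sigma\uparrow1$ we have $\psi'(\sigma)\to-\infty$, so the right side is strictly increasing on some interval $(\sigma_0,1)$. Fix $\sigma<\sigma'$ in this interval. Then $\sigma^{-k}D(h,\sigma)<(\sigma')^{-k}D(h,\sigma')$ for all sufficiently small $h\ne0$.
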